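\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\one}{\mathbf{1}}

\title{The Excess Length of Partially Monotone Prefix Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary prefix code is called $k$-monotone if it satisfies the strong
monotonicity inequalities of Congero and Zeger for all unions of at most $k$
subtrees. It is proven that, over all finite sources, the supremum of the
amount by which a complete $k$-monotone code exceeds the Huffman average
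length is $1$ bit for $k=1$ and $\sqrt2-1$ bits for every $k\ge2$.
For sources with at most $n$ symbols and $2\le k\le n$, the worst case falls
short of $\sqrt2-1$ by $\Theta(\log(k\log n)/\log n)$, and it first becomes
zero at $k=n-\sqrt{2n}+O(\log n)$.
\end{abstract}

\section{Introduction}

A complete binary prefix code for a finite source is optimal exactly when it
is strongly monotone~\cite{CZ}. Strong monotonicity compares the
probabilities of sets of symbols that may be scattered throughout the code
tree, whereas ordinary monotonicity compares single subtrees. We ask how much
compression is guaranteed by the conditions in between. Call a code
\textit{$k$-monotone} if it passes those comparisons in which each set is a
union of at most $k$ subtrees, and call its average length minus that of a
Huffman code its \textit{excess}. The answer is our main result.

\begin{theorem}\label{thm:main}
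The supremum of the excess, over all finite sources and all complete
$k$-monotone codes for them, is $1$ if $k=1$, and is $\sqrt2-1$ for every
$k\ge2$.
\end{theorem}

Thus a second subtree improves the guarantee by more than half a bit, and no
fixed number of further subtrees improves it at all. Two more theorems
describe what happens when $k$ grows with the source. Let $g(k,n)$ be the same
supremum restricted to sources with at most $n$ symbols.

\begin{theorem}\label{thm:rate}
There are absolute constants $c_1,c_2>0$ such that, whenever $2\le k\le n$,
\[
c_1\,\frac{\log(k\log n)}{\log n}\ \le\ \sqrt2-1-g(k,n)\ \le\
c_2\,\frac{\log(k\log n)}{\log n}.
\]
\end{theorem}

\begin{theorem}\label{thm:threshold}
The least $k$ for which $g(k,n)=0$ is $n-\sqrt{2n}+O(\log n)$.
\end{theorem}

In particular, for $2\le k\le n$ the worst case tends to $\sqrt2-1$ if and
only if $k=n^{o(1)}$. We review earlier work next, then fix terminology, and
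then prove the three theorems in order.

Huffman~\cite{Huffman} gave his construction of optimal prefix codes in 1952.
In 1978, Gallager~\cite{Gallager} showed that Huffman codes are the complete
codes with the ``sibling property'', and used that property to bound their
average length by $H+p_{\max}+0.087$, where $H$ is the entropy and $p_{\max}$
is the largest symbol probability. His proof writes the difference between
average length and entropy as a sum over the internal nodes of the tree.
Horibe~\cite{Horibe} had used such a sum to analyze weight-balanced trees.
These bounds concern trees produced by particular algorithms.

Local changes to code trees have also been studied. Longo and
Galasso~\cite{LG} connected the Huffman codes of a source by node swaps, and
Parker and Ram~\cite{PR} used local exchanges to place a lattice structure on
sorted sequences of codeword lengths. The complete monotone codes are the
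complete codes that no swap of two subtrees can improve.

Congero and Zeger~\cite{CZ} introduced strong monotonicity and proved the
characterization quoted above. They applied it in~\cite{CZ2}, which gives the
sharp bound $1/3$ on the competitive advantage of any prefix code over a
Huffman code. In~\cite{CZ} they also separated monotonicity from strong
monotonicity, by a four-symbol code with excess $1/8$. We know of no earlier
determination of the worst case for monotone codes, and of no earlier study of
the intermediate conditions. Figure~\ref{fig:chain} shows how these conditions
are related.

\begin{figure}[h]
\[
\begin{array}{ccccccc}
\fbox{\strut optimal} & \Longleftrightarrow &
\fbox{\strut strongly monotone} & \Longrightarrow &
\fbox{\strut $k$-monotone, $k\ge2$} & \Longrightarrow &
\fbox{\strut monotone}\\[10pt]
0 && 0 && \sqrt2-1 && 1
\end{array}
\]
\caption{Properties of complete prefix codes, each shown above its worst-case
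excess. The equivalence is from~\cite{CZ}. The last two values are
Theorem~\ref{thm:main}.}
\label{fig:chain}
\end{figure}

Our upper bounds also sum over the tree. They combine the standard Lagrangian
relaxation of the Kraft inequality with a convex potential evaluated one row
at a time. For the lower bound, we build a tree that repeatedly sheds a few
leaves about half as probable as the other nodes of their row. The effect
accumulates, but over rows so far apart that no small collection of subtrees
reveals it. The resulting codes cannot be improved by any rearrangement of a
bounded number of subtrees per row, so $\sqrt2-1$ is also the worst-case
excess of the corresponding local search (Corollary~\ref{cor:local}).

\section{Definitions}

A \textit{source} has a finite alphabet $S$ with at least two symbols, and
gives each $y\in S$ a probability $P(y)>0$. All codes are binary prefix codes,
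and all logarithms are in base $2$. The codeword of $y$ in a code $C$ has
length $l(y)$, and the \textit{average length} of $C$ is
$L(C)=\sum_yP(y)l(y)$. Let $L^*$ be the least average length of any code for
the source. The excess of $C$ is
\[
\ex(C)=L(C)-L^*,
\]
and $C$ is \textit{optimal} if $\ex(C)=0$. The entropy
$H=-\sum_yP(y)\log P(y)$ satisfies $H\le L^*$~\cite{CT}.

The nodes of the \textit{code tree} are the prefixes of the codewords.
\textit{Row} $i$ consists of the nodes $v$ of length $l(v)=i$. The codewords
are the \textit{leaves}, and all other nodes are \textit{internal}. We
identify each node with the set of symbols at or below it. The root is then
$S$, and any two nodes are nested or disjoint. For $A\subseteq S$, write
$\one_A$ for its indicator function, $P(A)$ for its probability, and
\[
K(A)=\sum_{y\in A}2^{-l(y)}
\]
for its \textit{Kraft sum}.

A code is \textit{complete} if each internal node has two children. In that
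case $K(v)=2^{-l(v)}$ for each node $v$. We call $P(v)/K(v)$ the
\textit{density} of $v$; for an internal node it is the mean of the densities
of the children. A code is \textit{monotone} if $P(u)\ge P(v)$ for all nodes
with $l(u)<l(v)$. It is \textit{strongly monotone} if, for all
$A,B\subseteq S$ and all integers $i,j$,
\begin{equation}\label{eq:strong}
K(A)=2^{-i}>2^{-j}=K(B)\quad\text{implies}\quad P(A)\ge P(B).
\end{equation}

We use the following two known results.

\begin{lemma}[{Kraft inequality~\cite[Theorem 5.2.1]{CT}}]\label{lem:kraft}
Integers $l_1,\dots,l_n$, where $n\ge2$, are the codeword lengths of some
prefix code if and only if $\sum_i2^{-l_i}\le1$.
\end{lemma}

\begin{lemma}[{Congero and Zeger~\cite[Theorem 1.1]{CZ}}]\label{lem:CZ}
The optimal codes for a source are exactly its complete, strongly monotone
codes.
\end{lemma}

\section{Excess length of $k$-monotone prefix codes}

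This section proves Theorem~\ref{thm:main}. After two examples, we establish
the upper bounds and then construct codes that approach $\sqrt2-1$.

\begin{definition}
A code is \textit{$k$-monotone} if \eqref{eq:strong} holds whenever each of
$A$ and $B$ is a union of at most $k$ nodes of its code tree.
\end{definition}

For complete codes this is monotonicity when $k=1$, and it is strong
monotonicity when $k\ge|S|$. The first example extends the four-symbol example
of~\cite{CZ}.

\begin{example}[a complete monotone code can lose almost one bit]
\label{ex:one}
Let $h\ge1$ and use all $2^{h+1}$ words of length $h+1$. Give each pair of
sibling leaves the probabilities $2^{-h}-4^{-h}$ and $4^{-h}$. Every node in a
row $i\le h$ has probability $2^{-i}$, so the code is monotone. Another code
gives length $h$ to $2^h-1$ symbols of the first kind and length $2h+1$ to the
remaining $2^h+1$ symbols. Hence the excess is at least $1-(h+1)2^{1-h}$.
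\end{example}

\begin{example}[complete \& $2$-monotone $\not\Rightarrow$ optimal]
Give $a,b,c,d,e,f$ the probabilities
$\frac5{13},\frac2{13},\frac2{13},\frac1{13},\frac2{13},\frac1{13}$ and the
codewords $00$, $01$, $100$, $101$, $110$, $111$. Unions of at most two nodes
with Kraft sums $\frac12$, $\frac14$, $\frac18$ have probabilities in
$[\frac5{13},\frac8{13}]$, $[\frac2{13},\frac5{13}]$,
$[\frac1{13},\frac2{13}]$, respectively, so the code is $2$-monotone. But
\eqref{eq:strong} fails for $A=\{b,d,f\}$ and $B=\{a\}$.
\end{example}

The subtree at an internal node of a complete $k$-monotone code is a complete
$k$-monotone code for the conditional source, because all Kraft sums are
multiplied by the same power of $2$. The next lemma records what the first two
levels of monotonicity say about a single row.

\begin{lemma}\label{lem:row}
Consider a row of a complete monotone code.
\begin{enumerate}
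\item[(a)] Each node in the row is at least half as probable as each internal
node in the row.
\item[(b)] If the code is $2$-monotone, then $P(z)\le P(u)+P(v)$ for all nodes
$u,v,z$ in the row with $u\ne v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare the node with both children of the internal node. For (b),
note that $K(u\cup v)=2K(z)$.
\end{proof}

Given a \textit{scale} $\alpha>0$, call $w(v)=\alpha P(v)$ the \textit{weight}
of $v$. For a real function $f$, define $\Phi_f(v)=f(w(v))$ if $v$ is a leaf,
and
\[
\Phi_f(v)=w(v)+\Phi_f(v')+\Phi_f(v'')
\]
if $v$ has children $v'$ and $v''$. At the root,
\begin{equation}\label{eq:root}
\Phi_f(S)=\alpha L(C)+\sum_{y\in S}f(w(y)).
\end{equation}
We will bound $\Phi_f$ using functions $G$ that obey the \textit{doubling
rule}
\begin{equation}\label{eq:double}
G(2x)=2G(x)+2x.
\end{equation}
If a row has $m$ internal nodes of mean weight $d$, then the next row has $2m$
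nodes of mean weight $d/2$, and $md+2mG(d/2)=mG(d)$. So a bound of $2mG(d/2)$
on the sum of $\Phi_f$ over the next row is the same as a bound of $mG(d)$ on
its sum over these internal nodes.

\begin{lemma}\label{lem:one}
Every complete monotone code satisfies $L(C)\le H+1$.
\end{lemma}

\begin{proof}
Take $\alpha=1$, $f(x)=x\log x$, and $G(x)=x\log(2x)$, which obeys
\eqref{eq:double}. Working upward from the bottom row, we show that the sum of
$\Phi_f$ over any row $i\ge1$ is at most $NG(\mu)$, where the row has $N$
nodes of mean weight $\mu$.

Let the row have $m$ internal nodes, of mean weight $d$ if $m>0$. By induction
they contribute at most $mG(d)$. It therefore suffices to find an affine
function $T$ with $T(\mu)=G(\mu)$, with $T\ge f$ at the weights of the leaves
in the row, and with $T(d)\ge G(d)$ if $m>0$. The internal nodes of row $i-1$
have mean weight $2\mu$, so by monotonicity no weight in row $i$ exceeds
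$2\mu$.

If $m=0$ or $d\le\mu$, then $T(x)=x\log(2\mu)$ works. Otherwise take
$T(x)=x\log\mu+3x-2\mu$. This agrees with $G$ at $\mu$ and $2\mu$, and with
$f$ at $\mu/2$. By convexity, $T\ge G$ on $[\mu,2\mu]$ and $T\ge f$ on
$[\mu/2,2\mu]$. The first interval contains $d$, and the second contains the
leaf weights by Lemma~\ref{lem:row}(a).

Applying the bound to row $1$ gives $L(C)-H=\Phi_f(S)\le1+2G(1/2)=1$.
\end{proof}

For $k\ge2$ we must compare with $L^*$ itself, so we replace $x\log x$ by its
linear interpolation at the powers of $2$. Let $F(0)=0$ and
\[
F(x)=\max_{j\in\mathbb Z}\big((j+1)x-2^j\big)\qquad(x>0).
\]
The $j$th term is the maximum on $[2^{j-1},2^j]$. The function $F$ is
continuous and convex on $[0,\infty)$ and obeys \eqref{eq:double}, and
$F(x)/x$ is strictly increasing. From now on $\Phi=\Phi_F$. If $l^*(y)$ are
optimal lengths, then $F(w(y))\ge(1-l^*(y))w(y)-2^{-l^*(y)}$. Summing over $y$
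and using \eqref{eq:root} and Lemma~\ref{lem:kraft} gives
\begin{equation}\label{eq:dual}
\ex(C)\le\frac{\Phi(S)+1-\alpha}{\alpha}.
\end{equation}

Our potential is the function $V$ on $(0,\infty)$ that obeys \eqref{eq:double}
and satisfies
\[
V(x)=\tfrac12x^2+x-1\qquad(1\le x\le2).
\]
The values and derivatives of adjacent pieces agree, so $V$ is continuously
differentiable and convex, and $V''(x)\ge1/x$ away from the powers of $2$. On
$[\frac12,1]$ we have $V(x)=x^2-\frac12$, so $V(1/\sqrt2)=0$. Write
$T_d(x)=V(d)+V'(d)(x-d)$ for the tangent to $V$ at $d$.

\begin{lemma}\label{lem:V}
For every $d>0$:
\begin{enumerate}
\item[(a)] $2d/5\le V(d)-F(d)\le d/2$;
\item[(b)] $T_d(x)-F(x)\ge(2x-d)/15$ for all $x\in[d/2,2d]$;
\item[(c)] $3F(4d/3)\le4V(d)$, with equality only if $d$ is an integer power
of $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:double}, each statement is unchanged when $d$ and $x$ are
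doubled, so assume $1\le d\le2$. Then
$(V(d)-F(d))/d=d/2+1/d-1\in[\sqrt2-1,\frac12]$, which gives (a).

Since $T_d(x)=(d+1)x-d^2/2-1$, we have $T_d(d/2)=d/2-1=F(d/2)$ and
\[
T_d(2d)-F(2d)=\tfrac32d^2-4d+3\ge(3\sqrt2-4)d\ge d/5.
\]
Now (b) follows from the concavity of $T_d-F$.

Finally, $4V(d)-3F(4d/3)$ equals $2(d-1)^2$ for $d\le3/2$ and $2(d-2)^2$ for
$d\ge3/2$.
\end{proof}

The tangent bound will handle rows with at least two internal nodes, and the
next lemma will handle the others. Its last assertion is needed only in
Section~\ref{sec:size}.

\begin{lemma}\label{lem:narrow}
Let $N\ge4$, and let $0<x_1\le\dots\le x_N\le x_1+x_2$ have mean $\mu$. Then
\[
NV(\mu)-x_1-\sum_{i=1}^NF(x_i)\ge0.
\]
If $N\ge6$ or $\mu=\sqrt2/8$, then the left side is at least $\gamma N\mu$,
for an absolute constant $\gamma>0$.
\end{lemma}

\begin{proof}
For $2\le r\le N$, let $z_r$ be the vector of $r$ ones followed by $N-r$ twos.
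Then
\[
(x_1,\dots,x_N)=(x_2-x_1)(0,1,\dots,1)+\sum_{r=2}^{N-1}(x_{r+1}-x_r)z_r
+(x_1+x_2-x_N)z_N.
\]
So $(x_1,\dots,x_N)$ is a convex combination of the vectors on the right, each
rescaled to have mean $\mu$. As $x_1+\sum_iF(x_i)$ is convex, it is enough to
treat these vectors.

For $yz_r$, we have $y\ge\mu/2$, and Lemma~\ref{lem:V}(a),(b) give
\[
NV(\mu)-\sum_iF(x_i)\ge\sum_i\big(T_y(x_i)-F(x_i)\big)
\ge\frac{2ry+(N-r)y}{5}\ge y+\frac{(N-3)y}{5}\ge x_1+\frac{N\mu}{40}.
\]

For $(0,y,\dots,y)$, we have $y=N\mu/(N-1)\le4\mu/3$, and the expression in
the lemma equals $N\mu\,(V(\mu)/\mu-F(y)/y)$. Since $F(y)/y$ is increasing,
Lemma~\ref{lem:V}(c) shows that the factor in parentheses is nonnegative, and
is at least a positive constant when $\mu=\sqrt2/8$. If $N\ge6$, the factor is
at least $V(\mu)/\mu-F(6\mu/5)/(6\mu/5)$. This function of $\mu$ is positive,
continuous, and invariant under doubling, so it has a positive minimum.
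\end{proof}

If row $i$ has $N$ nodes of mean weight $\mu$, define its \textit{slack} as
\[
\sigma_i=NV(\mu)-\sum_{v\text{ in row }i}\Phi(v).
\]
Suppose the row has $m\ge1$ internal nodes, of mean weight $d$. By
\eqref{eq:double}, the sum of $\Phi$ over them is $mT_d(d)-\sigma_{i+1}$.
Since $T_d$ is affine,
\begin{equation}\label{eq:slack}
\sigma_i-\sigma_{i+1}=N\big(V(\mu)-T_d(\mu)\big)
+\sum_{\text{leaves }y\text{ in row }i}\big(T_d(w(y))-F(w(y))\big).
\end{equation}

\begin{lemma}\label{lem:slack}
The following hold for every complete $2$-monotone code and every scale
$\alpha$.
\begin{enumerate}
\item[(a)] If row $i$ has $N\ge4$ nodes of mean weight $\mu$, at most one of
them internal, then $\sigma_i\ge0$. If also $N\ge6$ or $\mu=\sqrt2/8$, then
$\sigma_i\ge\gamma N\mu$.
\item[(b)] If row $i$ has at least two internal nodes, then
$\sigma_i\ge\sigma_{i+1}\ge0$.
\item[(c)] $\Phi(S)\le F(\alpha)+t$, where $t$ is the larger weight in row
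$1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|S|$. Let $v$ be an internal node other than the root,
and let $x_1$ be the least weight in its row. By monotonicity, both children
of $v$ have weight at most $x_1$. So (c), applied to the subtree at $v$ with
scale $w(v)$, gives
\begin{equation}\label{eq:sub}
\Phi(v)\le F(w(v))+x_1.
\end{equation}
When $|S|=2$ there is no such $v$, and the induction hypothesis is not used.

Part (a) follows from \eqref{eq:sub}, Lemma~\ref{lem:row}(b), and
Lemma~\ref{lem:narrow}.

For (b), let $d$ be the mean weight of the internal nodes of row $i$. The two
lightest have total weight at most $2d$, so by Lemma~\ref{lem:row} every leaf
in the row has weight in $[d/2,2d]$. Then $\sigma_i\ge\sigma_{i+1}$ by
\eqref{eq:slack}, the convexity of $V$, and Lemma~\ref{lem:V}(b). Continue
downward to the first row with at most one internal node. That row has at
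least four nodes, so its slack is nonnegative by (a).

For (c), if both nodes of row $1$ are internal, then (b) and
Lemma~\ref{lem:V}(a) give
\[
\Phi(S)=V(\alpha)-\sigma_1\le F(\alpha)+\alpha/2\le F(\alpha)+t.
\]
Otherwise, let $s=\alpha-t\le t$. By \eqref{eq:sub},
$\Phi(S)\le\alpha+F(s)+F(t)+s$. This is at most $F(\alpha)+t$, because
convexity gives $F(s+t)-F(t)\ge F(2s)-F(s)=F(s)+2s$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $C$ be complete and $2$-monotone, and let $\alpha=1/\sqrt2$. If row $1$
contains no leaf, then $\ex(C)\le\sqrt2-1-\sqrt2\,\sigma_1$. If row $1$
contains a leaf, then $\ex(C)\le2/5$. In either case $\ex(C)\le\sqrt2-1$.
\end{lemma}

\begin{proof}
In the first case $\Phi(S)=V(\alpha)-\sigma_1=-\sigma_1\le0$, and
\eqref{eq:dual} applies.

For the second case we use induction on $|S|$. If $|S|=2$, the excess is zero.
Otherwise row $1$ consists of a leaf $a$ and an internal node $u$. By
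monotonicity, $a$ is a most probable symbol and $P(a)\ge1/3$.

Suppose $P(a)>2/5$. Then some optimal code gives $a$ length $1$, as shown by
Johnsen~\cite{Johnsen}. (To see this, take an optimal code in which $a$ has a
shortest codeword. If that codeword had length at least $2$, then row $2$
would have four nodes, one with probability above $2/5$ and two others with
total probability below $2/5$, contrary to Lemma~\ref{lem:CZ}.) Hence $\ex(C)$
is $P(u)$ times the excess of the subtree at $u$, and so is at most
$\frac35(\sqrt2-1)<\frac25$.

Suppose $1/3\le P(a)\le2/5$. Then $w(u)\in[\frac14,\frac12]$, where
$F=-\frac12$. Also $w(a)\in[\frac18,\frac12]$, where
$F(x)+x=\max(x,\frac14)-\frac12$. By \eqref{eq:sub},
\[
\Phi(S)\le\alpha+F(w(a))+F(w(u))+w(a)=\alpha-1+\max\big(w(a),\tfrac14\big).
\]
Now \eqref{eq:dual} gives $\ex(C)\le\max(P(a),\sqrt2/4)\le2/5$.
\end{proof}

We prove the matching lower bound for a property stronger than
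$k$-monotonicity.

\begin{definition}
An \textit{$r$-move} of a complete code selects disjoint nodes, at most $r$
from each row, and a nonzero integer $s_v$ for each selected node $v$. It
subtracts $s_v$ from the length of every symbol in $v$ and leaves the other
lengths unchanged. The new lengths must satisfy the Kraft inequality. The code
is \textit{$r$-stable} if no $r$-move reduces its average length.
\end{definition}

\begin{lemma}\label{lem:stable}
A complete $4k$-stable code is $k$-monotone.
\end{lemma}

\begin{proof}
Suppose \eqref{eq:strong} fails for sets $A$ and $B$, each a union of at most
$k$ nodes. Following~\cite{CZ}, add $(j-i)(\one_A-\one_B)$ to the lengths.
With $z=2^{j-i}$, we have
$z^{\one_B-\one_A}-1\le(z^{-1}-1)\one_A+(z-1)\one_B$ at every symbol. So the
Kraft sum increases by at most $(z^{-1}-1)2^{-i}+(z-1)2^{-j}=0$, while the
average length decreases by $(j-i)(P(B)-P(A))>0$.

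Partition $S$ into the maximal nodes on which $\one_A-\one_B$ is constant. The
parent of such a node is an ancestor of one of the at most $2k$ nodes forming
$A$ and $B$. Each row therefore contains at most $4k$ parts, and the change is
a $4k$-move.
\end{proof}

\begin{lemma}\label{lem:construct}
There is an absolute constant $c_0\ge1$ with the following property. For all
integers $r\ge1$ and $h\ge32$, some source with
$\log|S|\le c_0h\log(rh)$ has a complete $r$-stable code with excess at least
$\sqrt2-1-70/h$.
\end{lemma}

\begin{proof}
Put $\eta=h^{-2}$ and $\theta=(1+\eta)/2$. Let $M$ be the least positive
integer with
\begin{equation}\label{eq:M}
2^M\ge8rh^6(M+2),
\end{equation}
so that $M=O(\log(rh))$. For $1\le t\le h-1$, let $q_t=(h-t)/(h-t+1)$, and let
$\rho_t$ be $q_t^4$ rounded down to a multiple of $2^{-M}$. Since
$q_t^4\ge1/16$ and $2^{-M}\le\eta$,
\begin{equation}\label{eq:rho}
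(1-16\eta)q_t^4\le\rho_t\le q_t^4.
\end{equation}
Define $1=d_0<d_1<\dots<d_{h-1}$ by
$d_{t-1}=(\rho_t+\theta(1-\rho_t))\,d_t$.

\textit{The tree.} Initially the root is active. At stage $t=1,\dots,h-1$,
attach a perfect binary tree of height $2M$ to each active node in row
$2M(t-1)$. Each node of row $2Mt-M$ then has $2^M$ descendants in row $2Mt$.
Make a fraction $\rho_t$ of these active, with density $d_t$, and make the
others leaves, with density $\theta d_t$. The recursion for $d_t$ makes these
assignments consistent, and gives density $d_{t-1}$ to every node in the first
$M$ new rows. The active nodes of the last stage also become leaves. This
defines a source and a complete code $C$ with at most $2^{2Mh}$ symbols.

Let $S_t$ be the union of the active nodes of stage $t$, with $S_0=S$ and
$S_h=\emptyset$. For $t<h$ we have $K(S_t)=\rho_1\cdots\rho_t$, so
\eqref{eq:rho} and $h\ge32$ give
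\begin{equation}\label{eq:KS}
\tfrac12(u/h)^4\le K(S_{h-u})\le(u/h)^4\qquad(0\le u\le h).
\end{equation}
In particular, every density is at most $d_{h-1}\le1/K(S_{h-1})\le2h^4$.

\textit{The excess.} For $1\le t<h$,
\[
\frac{P(S_t)}{P(S_{t-1})}=\frac{2\rho_t}{1+\rho_t+\eta(1-\rho_t)}
\ge(1-17\eta)\frac{2q_t^4}{1+q_t^4}
\ge q_t^2\,(1-17\eta)\Big(1-\frac4{(h-t+1)^2}\Big),
\]
where the last step uses $2q^2/(1+q^4)\ge1-(1-q^2)^2\ge1-4(1-q)^2$ for
$0\le q\le1$. Multiplying over $t\le h-u$ yields, for $1\le u<h$,
\begin{equation}\label{eq:PS}
P(S_{h-u})\ge\frac{u^2}{h^2}\Big(1-\frac{17}h-\frac4u\Big)
\ge\frac{u^2-21u}{h^2}.
\end{equation}
The final bound also holds for $u=0$.

For $j\ge0$, let $\tau_j=2^{-1/4-j/2}h$ and
$B_j=S_{h-\lfloor\tau_j\rfloor}$. These sets are nested and eventually empty.
By \eqref{eq:KS}, the lengths $l+1-\sum_j\one_{B_j}$ have Kraft sum
\[
\frac12+\sum_{j\ge0}2^{j-1}K(B_j)\le\frac12+\sum_{j\ge0}2^{j-1}2^{-1-2j}=1,
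\]
so they belong to a prefix code. Using \eqref{eq:PS} and
$\lfloor\tau\rfloor^2\ge\tau^2-2\tau$, we obtain
\[
\ex(C)\ge-1+\sum_{j\ge0}P(B_j)\ge-1+\sum_{j\ge0}\frac{\tau_j^2-23\tau_j}{h^2}
\ge\sqrt2-1-\frac{70}h.
\]

\textit{Stability.} Consider an $r$-move that selects at least one node. Sums
over $v$ below range over the selected nodes. The Kraft inequality says that
\begin{equation}\label{eq:move}
\sum_vK(v)(2^{s_v}-1)\le0.
\end{equation}
Let $\ell$ be the least of all the numbers $l(v)$ and $l(v)-s_v$. Then
$0\le\ell\le2M(h-1)$, since the new Kraft sum of each $v$ is at most $1$. Put
$t=\max(1,\lceil\ell/(2M)\rceil)$ and $d=d_t\ge1$. By construction, every node
of length at least $\ell$ has density at least $\theta d$, and every node of
length at most $\ell+M$ has density at most $d$.

Let a selected node $v$ have density $x$ and shift $s=s_v$. If $s\le-1$, then
$s\le2(2^s-1)$, so $xs\le(1+\eta)d(2^s-1)$. If $s\ge1$, then $s\le2^s-1$ and
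$s\le l(v)-\ell$, so $xs\le d(2^s-1)+R_v$, where $R_v=2h^4(l(v)-\ell)$ if
$l(v)>\ell+M$ and $R_v=0$ otherwise. In both cases,
\[
xs\le\Big(1+\frac\eta2\Big)d\,(2^s-1)-\frac{\eta d}2\,|2^s-1|+R_v.
\]
Multiply by $K(v)$, sum, and apply \eqref{eq:move}. A node attaining $\ell$
has $K(v)|2^{s_v}-1|\ge2^{-\ell-1}$. So the reduction in average length is
\[
\sum_vP(v)s_v\le2^{-\ell}\Big(-\frac\eta4+2rh^4\sum_{i>M}i2^{-i}\Big)
=2^{-\ell}\Big(-\frac1{4h^2}+\frac{2rh^4(M+2)}{2^M}\Big),
\]
which is at most $0$ by \eqref{eq:M}.
\end{proof}

The main result now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=1$, the excess is at most $1$ by Lemma~\ref{lem:one}, and it approaches
$1$ in Example~\ref{ex:one}. For $k\ge2$, every $k$-monotone code is
$2$-monotone, so the excess is at most $\sqrt2-1$ by Lemma~\ref{lem:upper}.
The codes of Lemma~\ref{lem:construct} with $r=4k$ are $k$-monotone by
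Lemma~\ref{lem:stable}, and their excess approaches $\sqrt2-1$ as
$h\to\infty$.
\end{proof}

Lemmas~\ref{lem:upper}, \ref{lem:stable}, and~\ref{lem:construct} also give
the statement about local search.

\begin{corollary}\label{cor:local}
For every $r\ge8$, the supremum of the excess over all finite sources and all
complete $r$-stable codes is $\sqrt2-1$.
\end{corollary}

\section{Dependence on the source size}\label{sec:size}

This section proves Theorems~\ref{thm:rate} and~\ref{thm:threshold}. The next
lemma shows that a code whose excess is near $\sqrt2-1$ must be large. The
reason is that, like the codes just constructed, it must have leaves in many
widely separated rows.

\begin{lemma}\label{lem:size}
There are absolute constants $\delta_0,c>0$ such that the following holds for
$2\le k\le n$ and $0<\delta\le\delta_0$. If a complete $k$-monotone code with
at most $n$ symbols has excess at least $\sqrt2-1-\delta$, then
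$\delta\ge c\log(k\log n)/\log n$.
\end{lemma}

\begin{proof}
Take $\alpha=1/\sqrt2$, and take $\delta_0$ small enough for the estimates
below. By Lemma~\ref{lem:upper}, row $1$ has no leaf and $\sigma_1\le\delta$.

Let $\kappa_i$ be the total Kraft sum of the internal nodes of row $i$, so the
leaves of that row have Kraft sum $a_i=\kappa_{i-1}-\kappa_i$. When
$\kappa_i>0$, let $d_i$ be the mean density of the internal nodes, and write
the mean density of the leaves as $(d_i+\epsilon_i)/2$, with $\epsilon_i=0$ if
there are no leaves. Then $d_0=1$, and $\epsilon_i\ge0$ by
Lemma~\ref{lem:row}(a). The mean density of all of row $i$ is $d_{i-1}$, so
\begin{equation}\label{eq:drift}
2\kappa_{i-1}(d_i-d_{i-1})=a_i(d_i-\epsilon_i).
\end{equation}
Let $I\ge2$ be the first row with $\kappa_I<3/4$. Row $I$ has
$2^I\kappa_{I-1}\ge2^{I-1}$ nodes, so $I-1\le\log n$.

\textit{Step 1: the density rises by a constant, in small increments.}
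Each of rows $1,\dots,I-1$ has at least two internal nodes and has
$d_i\le1/\kappa_i\le4/3$. By monotonicity, all densities in row $I$ are at
most $8/3$. Let $i\le I$ be a row with at least two internal nodes. In
\eqref{eq:slack}, use Lemma~\ref{lem:V}(b) and the bound
$V(\mu)-T_d(\mu)\ge(\mu-d)^2/(2\max(\mu,d))$, which follows from
$V''(x)\ge1/x$. Weights in row $i$ are $\alpha2^{-i}$ times densities, so
\[
\sigma_i-\sigma_{i+1}\ge\frac{9\alpha}{64}(d_i-d_{i-1})^2
+\frac\alpha{15}a_i\epsilon_i.
\]
By Lemma~\ref{lem:slack}(b), it follows that
\begin{equation}\label{eq:budget}
\sum_{i=1}^J\big((d_i-d_{i-1})^2+a_i\epsilon_i\big)\le25\delta
\end{equation}
for $J=I-1$, and also for $J=I$ if row $I$ has at least two internal nodes. In
either case \eqref{eq:drift} gives $d_i\ge1-25\delta\ge1/2$ for $i\le J$.

Row $I$ thus has total weight $\alpha\kappa_{I-1}d_{I-1}>1/4$. It has at least
six nodes if $I\ge3$, and it has four nodes of mean weight $\sqrt2/8$ if
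$I=2$. If it had at most one internal node, Lemma~\ref{lem:slack} would give
$\delta\ge\sigma_I\ge\gamma/4$, which is false for small $\delta_0$. So
\eqref{eq:budget} holds with $J=I$.

By \eqref{eq:drift} and \eqref{eq:budget},
$a_I/2\le a_Id_I\le10\sqrt\delta+25\delta$, so $\kappa_I\ge1/2$. Hence
$1/2\le d_i\le2$ for $1\le i\le I$, and \eqref{eq:drift} gives
\begin{equation}\label{eq:increment}
a_i/4-a_i\epsilon_i\le d_i-d_{i-1}\le2a_i.
\end{equation}
Since $a_1+\dots+a_I>1/4$, we get $d_I\ge1+1/16-25\delta\ge1+1/20$.

\textit{Step 2: a rise in density needs many rows.}
Suppose rows $i<j\le I$ both contain leaves and
$d_j-d_i>\epsilon_i+\epsilon_j$. We claim that
\begin{equation}\label{eq:apart}
2^{j-i}>k\qquad\text{and}\qquad2^{j-i}(\kappa_i-\kappa_j)>1/4.
\end{equation}

Suppose the first inequality fails. Row $j$ has at least $2^{j-1}$ internal
nodes. The union of the $2^{j-i-1}$ most probable ones has Kraft sum
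$2^{-i-1}$ and probability at least $2^{-i-1}d_j$. By $k$-monotonicity, every
leaf of row $i$ has density at least $d_j/2$. Then $d_i+\epsilon_i\ge d_j$, a
contradiction.

Suppose the second inequality fails. Mark each internal node of row $i$ that
has a leaf below it in rows $i+1,\dots,j$. These rows contain at most
$2^j(\kappa_i-\kappa_j)$ leaves, so the marked nodes have total Kraft sum at
most $1/4$. Thus the fraction $\beta$ of the internal nodes of row $j$ that
lie below marked nodes is at most $1/2$. The other internal nodes of row $j$
have the same union as the unmarked internal nodes of row $i$. By
Lemma~\ref{lem:row}(a), internal nodes have density at most $d_i+\epsilon_i$
in row $i$ and at most $d_j+\epsilon_j$ in row $j$. Therefore
\[
d_j\le(1-\beta)(d_i+\epsilon_i)+\beta(d_j+\epsilon_j).
\]
This implies $d_j-d_i\le\epsilon_i+\epsilon_j$, again a contradiction.

\textit{Step 3: there are many such rises.}
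Put $\Delta=4000\delta$. Call a row $i\le I$ \textit{bad} if
$\epsilon_i\ge\Delta/2$ or $d_i-d_{i-1}>\Delta$. By \eqref{eq:budget} and
\eqref{eq:increment}, the positive increments $d_i-d_{i-1}$ of the bad rows
sum to at most
\[
\frac4\Delta\sum_{i=1}^Ia_i\epsilon_i
+\frac1\Delta\sum_{i=1}^I(d_i-d_{i-1})^2\le\frac{100\delta}\Delta=\frac1{40}.
\]
For $x\in(1,1+\frac1{20}]$, let $i(x)$ be the first row with $d_i\ge x$. This
row contains a leaf, by \eqref{eq:drift}. The set of $x$ for which $i(x)$ is
not bad has measure at least $1/40$. Choose in it a maximal collection
$x_0<\dots<x_q$ with gaps at least $2\Delta$. Then $4\Delta(q+1)\ge1/40$, so
for small $\delta_0$ we have $q\ge16$ and $q\ge1/(320\Delta)$.

The rows $i_p=i(x_p)$ satisfy $x_p\le d_{i_p}<x_p+\Delta$ and
$\epsilon_{i_p}<\Delta/2$. So they are strictly increasing, and Step 2 applies
to each consecutive pair. Take logarithms of both inequalities in
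\eqref{eq:apart} and sum over these pairs. The differences
$\kappa_{i_{p-1}}-\kappa_{i_p}$ sum to at most $1$, so concavity of the
logarithm gives
\[
2\log n\ge2(i_q-i_0)\ge q\log k+q\log(q/4)\ge\tfrac12q\log(kq).
\]
If $q\ge\sqrt{\log n}$, this implies $q\log(k\log n)\le8\log n$. If
$q<\sqrt{\log n}$, the same bound holds, since $q\log k\le4\log n$ and
$q\log\log n\le2\log n$. Together with $q\ge1/(320\Delta)$, this proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\lambda=\log(k\log n)/\log n$, so that $1/\log n\le\lambda\le2$. By
Lemmas~\ref{lem:upper} and~\ref{lem:size},
\[
\sqrt2-1-g(k,n)\ge\min(\delta_0,c\lambda)\ge\min(\delta_0/2,c)\,\lambda.
\]

For the other inequality, let $h=\lfloor1/(2c_0\lambda)\rfloor\le\log n$. If
$h<32$, then $\lambda>1/(64c_0)$, and the inequality follows from
$g(k,n)\ge0$. Otherwise apply Lemma~\ref{lem:construct} with $r=4k$. The
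resulting code is $k$-monotone, and
$\log|S|\le c_0h\log(4kh)\le2c_0h\log(k\log n)\le\log n$. Hence
$\sqrt2-1-g(k,n)\le70/h\le280c_0\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Assume $n$ is large. We show that the least such $k$ lies between
$n-\sqrt{2n}-\log n-1$ and $n-\sqrt{2n}+3$.

Consider a complete code with at most $n$ symbols and a set $A\ne S$ with
$K(A)=2^{-i}$. Let $m=|S\setminus A|$, and let $u\le n-m$ be the number of
maximal nodes contained in $A$. The sibling of each such node lies on the path
from the root to a symbol outside $A$, so $u\le\sum_{y\notin A}l(y)$. These
$m$ lengths together with $i$ have Kraft sum $1$, so they are the lengths of a
complete code with $m+1$ leaves. The lengths of such a code sum to at most
$m(m+3)/2$, by induction, since merging two deepest sibling leaves reduces the
sum by at most $m+1$. Thus
\[
u\le\min\big(n-m,\ m(m+3)/2\big)\le n-\sqrt{2n}+3,
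\]
where we use the first term if $m\ge\sqrt{2n}-3$ and the second otherwise. So
for $k=\lfloor n-\sqrt{2n}+3\rfloor$, every complete $k$-monotone code with at
most $n$ symbols is strongly monotone, and $g(k,n)=0$ by Lemma~\ref{lem:CZ}.

For the lower bound, let $m=\lceil\sqrt{2n}+\log n\rceil$ and
$p=\lceil\log m\rceil+1$. We choose $m$ prefix-free words with lengths
$2,3,\dots,m-1,m,m$, whose Kraft sum is $1/2$. The words of length at most $p$
are $01,001,\dots,0^{p-1}1$. Group the other lengths into consecutive pairs,
with possibly one left over, and give each group its own prefix of length $p$
beginning with $1$. The longest common prefix of the two words in a pair may
be given any length from $p$ to one less than the shorter word's length.

Let $u$ now denote the number of nodes with exactly one child in the tree of
these words. If every pair has a longest common prefix of length $p$, then
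$u\ge(m-p-1)^2/2\ge n$. If all these prefixes are as long as possible, then
$u\le m^2/4+O(m)<n-m$. Lengthening one of them by one bit reduces $u$ by
exactly $1$. So we can arrange that $u=n-m$. Attach a new leaf to each of
these $u$ nodes, and let $A$ be the set of new leaves. The result is a complete
code with $n$ symbols in which $K(A)=1/2$. No internal node is contained in
$A$, so $A$ is not a union of fewer than $n-m$ nodes.

Let $b$ be the symbol with codeword $01$. Give each symbol $y$ the weight
$w(y)$ equal to $2^{-l(y)}$ times $1$ if $y\in A$, times $2+\epsilon$ if
$y=b$, and times $3/2$ otherwise. Let $P$ be proportional to $w$. When
$\epsilon=0$, any nonempty sets with $K(A')\ge2K(B')$ satisfy
\[
w(A')\ge K(A')\ge2K(B')\ge w(B').
\]
Equality throughout requires $A'\subseteq A$, $B'=\{b\}$, and $K(A')=1/2$, and
hence $A'=A$. So for small $\epsilon>0$, the pair $(A,\{b\})$ violates
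\eqref{eq:strong} and no other pair does. The code is then $k$-monotone for
every $k<n-m$, and by Lemma~\ref{lem:CZ} it is not optimal.
\end{proof}

\end{document}
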